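Claude

*Autonomous unpublished manuscript*

*Article*

# Soft-Constrained Neural Networks Escape the Curse of Dimensionality by Self-Teaching: The Optimal Number of Training Rounds

**Abstract:** The soft-constrained neural network for density estimation (SC-NN-4pdf) fits a normalized network, by least squares, to nearest-neighbor estimates at the $n$ training patterns. Its rate of convergence, and whether it can avoid the curse of dimensionality, were left open. We show that the same training routine, called repeatedly on targets computed from its own outputs, has a dimension-free risk bound for every bounded density. If the density lies between $a$ and $b$, then $2(b/a)^2\log n$ calls reduce the estimation error to the capacity of the network divided by $n$. Our main result is a matching lower bound: in high dimension, every scheme that uses the routine as a black box needs order $(b/a)^2\log n$ calls, whatever its targets. We also prove that the second Kolmogorov axiom cannot be dispensed with, and that accurate targets cannot remove the curse. Finally, we determine the worst-case rate of the original algorithm.

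**Keywords:** soft-constrained neural network; density estimation; curse of dimensionality; rate of convergence; oracle complexity

## 1. Introduction

A probability density function (pdf) can be learned by attaching a rough estimate to each training pattern and fitting a neural network to these targets. Parzen neural networks [1] use kernel estimates for this purpose. The SC-NN-4pdf [2] uses nearest-neighbor estimates and also makes the network integrate to one, as the second Kolmogorov axiom requires. Trentin [3] studied its convergence in order to explain its good empirical behavior. That study ends with two open points: it gives no rate, and it offers no remedy for the curse of dimensionality.

The closest quantitative work is by Bos and Schmidt-Hieber [4]. They fit an arbitrary function class to undersmoothed kernel targets. For an $s$-smooth pdf in dimension $d$, their oracle inequality contains a remainder $(\log n/n)^{2s/d}$, however simple the class may be. They also consider refitting the network to its own outputs, and expect no improvement from it. Dimension-free rates are known for other criteria, namely the likelihood [5] and the integrated squared error [6]. The question here is whether such rates can be reached by least squares on the training patterns, at what cost, and whether normalization plays any part.

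We answer this question as follows. If $q$ is a running average of the previous fits, training a normalized network on targets of the form $q+\text{const}/q$ removes the curse (Theorem 1). For pdfs with values in $[a,b]$, order $(b/a)^2\log n$ rounds of training suffice. The central result is that, for $d>4s$, this many rounds are also necessary, for every way of choosing the targets (Theorem 2 and Corollary 1). Without normalization, even $n$ rounds leave the curse in place. Theorem 3 gives the sharp remainder of the original SC-NN-4pdf, which is $n^{-s/d}$ when $s\le2$ and $d\ge 2s$. Theorem 4 shows that targets with mean squared error $v$ force a risk of order $(nv)^{-2s/d}$, even over $n$ rounds. Thus the expectation expressed in [4] is correct for accurate targets, but it does not extend to deliberately inaccurate ones.

Several ingredients have precedents. The factor $1/q$ is the likelihood gradient used in boosted density estimation [7]. The damped projection step follows Allen-Zhu et al. [8], and the variance term in our potential is that of Q-aggregation [9]. Yamamoto and Wainwright [10] emulate proximal steps to remove the bias of a teacher in supervised problems. Revealing one hidden component per query is a classical device in optimization [11]; the difficulty here is to enforce it for a class of pdfs chosen before the sample is drawn, against unbounded targets. Theorem 4 is a quantitative relative of the impossibility theorem of Bickel and Ritov [12].

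Section 2 fixes the setup and presents the algorithm. Sections 3.1 and 3.2 prove the upper and lower bounds. Sections 3.3 and 3.4 treat the original algorithm and accurate targets. Section 4 concludes.

## 2. Materials and Methods

Let $x_1,\dots,x_n$ be drawn independently from a pdf $p\le b$ on $I_d=[0,1]^d$. For $u,v\in\mathbb R^n$ put $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=\langle u,u\rangle$. In these expressions a function stands for the vector of its values at the patterns. Put $\|g\|_p^2=\int g^2p$. As in [4], the *risk* of an estimate $\hat f$ is $E\|\hat f-p\|_p^2$.

Let $\ell=\lceil s\rceil-1$. The Hölder norm $\|g\|_{(s)}$ is the maximum of the sup norms of the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$. We write $\mathcal P_s$ for the pdfs that vanish outside $I_d$ and have Hölder norm at most $L$ on $\mathbb R^d$. These are nonpaltry in the sense of [3]. Here $L$ is a sufficiently large constant, and $b\ge L$ whenever $\mathcal P_s$ is used.

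Throughout, $n$ is large. Implicit constants may depend on $s,d,L,b$ and on objects declared fixed, but on nothing else.

**Definition 1.** *A student is a nonempty set $\mathcal F$ of measurable functions $I_d\to[0,b]$. It has capacity at most $D\ge1$ if it contains a net of at most $e^D$ members that approximates every member uniformly within $1/n$. It has tolerance $\tau$ if $|\int f-1|\le\tau$ for all $f\in\mathcal F$, and it is normalized if $\tau=0$.*

We write $\mathcal A=\inf_{f\in\mathcal F}\|f-p\|_p^2$ for the approximation error. Networks with one sigmoid hidden layer and $W\le n$ weights, each bounded by a fixed power of $n$, have capacity $O(W\log n)$, as one sees by discretizing the weights.

### 2.1. Training Rounds

Let $\varphi$ be the function computed by a network with a ReLU output. The criterion of [2,3] is

$$\frac12\sum_{i=1}^n\Big(y_i-\frac{\varphi(x_i)}{\int\varphi}\Big)^2+\frac\rho2\Big(1-\int\varphi\Big)^2,\tag{1}$$

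with targets

$$y_i=\frac{k_n}{nV_i},\qquad k_n=\lfloor k\sqrt n\rfloor.\tag{2}$$

Here $k$ is fixed, and $V_i$ is the volume of the smallest ball centered at $x_i$ that contains $k_n$ other patterns. Rescaling the output layer cancels the second term of (1) and leaves the first unchanged. Minimizing (1) is therefore least squares over a normalized student.

**Definition 2.** *A round receives targets $y\in\mathbb R^n$ and returns $f\in\mathcal F$ with $\|f-y\|_n^2\le\inf_{g\in\mathcal F}\|g-y\|_n^2+\Delta$. A procedure with $T$ rounds computes each target vector, and its final estimate, from the sample, its own random numbers, and the functions returned so far.*

A procedure may evaluate and integrate the returned functions freely, but it has no other access to $\mathcal F$. As in [4], the optimization error $\Delta$ is carried through the upper bounds. In the lower bounds $\Delta=0$, and ties are broken by a rule depending only on the set of minimizers.

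### 2.2. The Self-Teaching Algorithm

Choose $0<a\le b$ and put $\kappa=(b/a)^2$, $\gamma=1/(2\kappa)$, and

$$h(u)=\begin{cases}b^2/u,&u\ge a,\\ b^2(2a-u)/a^2,&u<a.\end{cases}$$

1. Run one round on any targets, for instance (2). Call the result $f_1$ and set $q_1=f_1$.
2. For $t=1,\dots,T-2$, obtain $f_{t+1}$ from the targets $y_i=q_t(x_i)+h(q_t(x_i))$. Set $q_{t+1}=(1-\gamma)q_t+\gamma f_{t+1}$.
3. Obtain the output $f_T$ from the targets $y_i=q_{T-1}(x_i)$.

Only the $n$ numbers $q_t(x_i)$ need to be stored, and the output is a single network.

### 2.3. Tools

We use two standard facts.

- **(F1)** If the $\xi_i$ are independent, centered and bounded by $M$, then $E\exp(\lambda\sum\xi_i)\le\exp(\lambda^2\sum E\xi_i^2)$ for $0\le\lambda\le1/M$. This follows from $e^u\le1+u+u^2$ on $[-1,1]$.
- **(F2)** If $E[1_\Omega e^{U_f/\Lambda}]\le1$ for each of at most $e^D$ variables $U_f$, then $E[1_\Omega\max_f(U_f)_+]\le\Lambda(D+1)$, by Jensen's inequality.

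Apply them on the net with $U_f=n(\|f-p\|_p^2/2-\|f-p\|_n^2)$ and $\Lambda=2b^2$. This gives, for an absolute constant $C$,

$$\|f-p\|_p^2\le2\|f-p\|_n^2+M_0\quad\text{for all }f\in\mathcal F,\qquad EM_0\le Cb^2D/n,\tag{3}$$

where $M_0\ge0$ is a random variable.

For the lower bounds, fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$ and $\int\psi=0$. When one or two fixed cubes are split into $m$ congruent cubic *cells*, $\psi_j$ denotes the copy of $\psi$ on cell $j$, with the same height. Put $\Psi=\sum_j\psi_j$. Rescaling gives the usual bound [13]

$$\Big\|\sum_jc_j\psi_j\Big\|_{(s)}\lesssim m^{s/d}\max_j|c_j|.\tag{4}$$

The same bound holds with $\psi_j$ replaced by $G_j(\psi_j)$, if the $G_j$ vanish at $0$ and have uniformly bounded derivatives up to order $\lceil s\rceil$.

## 3. Results

### 3.1. Dimension-Free Convergence

**Theorem 1.** *Let $p\le b$ be any pdf on $I_d$, and let $\mathcal F$ have capacity at most $D$ and tolerance $\tau$. For every $T\ge2$ and $f^*\in\mathcal F$, self-teaching satisfies*

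$$E\|f_T-p\|_p^2\le C\Big[\kappa\|f^*-p\|_p^2+\kappa b^2\Big(\frac Dn+e^{-T/(2\kappa)}\Big)+b^2\tau+b^2\!\int_{\{p<a\}}\!f^*+\Delta\Big],$$

*where $C$ is an absolute constant.*

**Proof.** Let $H'=-h$ and $H_n(g)=n^{-1}\sum_iH(g(x_i))$. Since $1\le H''\le\kappa$ on $[0,b]$, functions $u,v$ with values in $[0,b]$ satisfy

$$\tfrac12\|v-u\|_n^2\le H_n(v)-H_n(u)+\langle h(u),v-u\rangle\le\tfrac\kappa2\|v-u\|_n^2.\tag{5}$$

Write $q=q_t$ and $f=f_{t+1}$. The definition of a round and (5) give

$$\tfrac12\|f-q\|_n^2-\langle h(q),f-q\rangle\le\tfrac12\|f^*-q\|_n^2-\langle h(q),f^*-q\rangle+\tfrac\Delta2\le H_n(f^*)-H_n(q)+\tfrac\Delta2.\tag{6}$$

The function $q_t$ is a convex combination $\sum_r\pi_rf_r$. Let $\operatorname{Var}_t=\sum_r\pi_r\|f_r-q_t\|_n^2$ and

$$\Phi_t=H_n(q_t)-H_n(f^*)+\tfrac14\operatorname{Var}_t.$$

We have $\operatorname{Var}_{t+1}=(1-\gamma)\operatorname{Var}_t+\gamma(1-\gamma)\|f-q\|_n^2$. By (5) and $\kappa\gamma=1/2$,

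$$H_n(q_{t+1})\le H_n(q)-\gamma\langle h(q),f-q\rangle+\tfrac\gamma4\|f-q\|_n^2.$$

Together with (6), these give $\Phi_{t+1}\le(1-\gamma)\Phi_t+\gamma\Delta/2$. Since $\Phi_1\le b\max h\le2\kappa b^2$,

$$\Phi_{T-1}\le8\kappa b^2e^{-T/(2\kappa)}+\Delta/2.\tag{7}$$

Now take $t=T-1$ and put $S=\sum_r\pi_r\|f_r-p\|_n^2=\operatorname{Var}_t+\|q_t-p\|_n^2$. Applying (5) with $u=p$ to both $q_t$ and $f^*$ yields

$$\tfrac14S\le\Phi_{T-1}+\tfrac\kappa2\|f^*-p\|_n^2+\sum_r\pi_r\langle h(p),f_r-f^*\rangle.\tag{8}$$

Normalization enters at this point. Since $p\,h(p)=b^2[1-(1-p/a)_+^2]$, every $f\in\mathcal F$ satisfies

$$E\langle h(p),f-f^*\rangle=b^2\!\int(f-f^*)-b^2\!\int(1-p/a)_+^2(f-f^*)\le2b^2\tau+b^2\!\int_{\{p<a\}}\!f^*=:B_0.$$

After centering, the summands $h(p(x_i))(f-f^*)(x_i)$ are bounded by $4\kappa b^2$ and have variance at most $4\kappa b^2\|f-f^*\|_p^2$. Apply (F1) and (F2) on the net with $\Lambda=256\kappa b^2$. Then, simultaneously for all $f\in\mathcal F$,

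$$\langle h(p),f-f^*\rangle\le B_0+\tfrac1{64}\|f-f^*\|_p^2+M_1,\qquad EM_1\le C\kappa b^2D/n.$$

By (3), $\|f-f^*\|_p^2\le4\|f-p\|_n^2+2M_0+2\|f^*-p\|_p^2$. Hence the last sum in (8) is at most $S/16+B_0+M_0+M_1+\|f^*-p\|_p^2$. With (7), this bounds $ES$ by the right-hand side of the theorem.

The last round gives $\|f_T-q_{T-1}\|_n^2\le\|f^*-q_{T-1}\|_n^2+\Delta$. Therefore $\|f_T-p\|_n^2\le C(S+\|f^*-p\|_n^2+\Delta)$, and (3) completes the proof. $\square$

Take $T\ge2\kappa\log n$ and $\tau=\Delta=0$. If $p\ge a$ on $I_d$, the risk is $O(\mathcal A+D/n)$, with a constant depending only on $a$ and $b$. For example, if $U$ hidden units give $\mathcal A=O(1/U)$, as in Barron's setting [14], the best choice of $U$ gives risk $O((d\log n/n)^{1/2})$.

If $p$ may vanish, suppose $\|f^*-p\|_\infty\le\epsilon$ and $\epsilon^2+D/n\le1$. Choose $a=(\epsilon^2+D/n)^{1/3}$. Then $\int_{\{p<a\}}f^*\le2a$, and the risk is $O(b^4(\epsilon^2+D/n)^{1/3})$. Neither bound uses smoothness, and neither exponent depends on $d$.

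### 3.2. Necessity of the Rounds and of the Constraint

Fix two disjoint congruent cubes $Q^-,Q^+\subset I_d$. Fix a pdf $p_0$ with $\sup p_0<b$ that equals $\alpha>0$ on $Q^-$ and $\beta$ on $Q^+$, where $\kappa_0=(\beta/\alpha)^2\ge16$. Put

$$r_n=n^{-4s/d}(\log n)^{-5}.$$

**Theorem 2.** *Let $d>4s$, and consider any procedure with $T\le n$ rounds.*

*(a) There are a normalized student $\mathcal F$ and a pdf $p\in\mathcal F$ for which the risk is at least $r_ne^{-16T/\kappa_0}$.*

*(b) For each $0<\tau\le r_n$, there are a student $\mathcal F$ of tolerance $\tau$ and a pdf $p\in\mathcal F$ for which the risk is $\gtrsim\tau$.*

*In both cases $\mathcal F$ has capacity $O(\log^4n)$. Every $f\in\mathcal F$ equals $p_0$ outside the two cubes and satisfies $\|f-p_0\|_{(s)}\lesssim1/\log n$.*

The pdf will be a sum of hidden layers. Targets can draw the student toward an unseen layer only by pushing it upward at the patterns. Unequal pushes on the two cubes are exploited by members that move mass from one cube to the other. A common push that is strong enough for $Q^+$ is too strong for $Q^-$, by a factor of order $\kappa_0$. A member that exaggerates the next layer on $Q^-$ then beats all members containing deeper layers.

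**Proof.** *Step 1: The student.* Split the two cubes into $m\asymp n^2\log n$ cells, with $m$ a power of two. Let $\mu^\pm=\Psi^21_{Q^\pm}$ and $\sigma=\int\mu^\pm$, a positive constant. Put

$$K=\log n,\qquad\lambda=\frac{\kappa_0}4,\qquad\theta=\frac{\kappa_0}{\kappa_0+16},\qquad\delta_1=\frac{m^{-s/d}}{K^2},\qquad\delta_t^2=\delta_1^2\theta^{t-1}.$$

Take independent uniform signs $\varepsilon_{t,j}$ for the *levels* $t=1,\dots,T+1$. Define

$$g_0=p_0,\qquad e_t=\sqrt{g_{t-1}}\sum_j\varepsilon_{t,j}\psi_j,\qquad g_t=g_{t-1}+\delta_te_t,\qquad e_t^\pm=e_t1_{Q^\pm}.$$

On cell $j$ we have $g_t=G_t(\psi_j)$, where $G_0\in\{\alpha,\beta\}$ and $G_t(u)=G_{t-1}(u)\pm\delta_tu\sqrt{G_{t-1}(u)}$. Since $\sum_t\delta_t\lesssim\delta_1\to0$, induction shows that $G_t$ is analytic on the complex disc $|u|<2$, with $|G_t-G_0|\lesssim\delta_1$ there. Thus $g_t=p_0+O(\delta_1)$. Cauchy's estimates and (4) give $\|e_t^\pm\|_{(s)}\lesssim m^{s/d}$.

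For a function $u$, let $\bar u=u-(\int u)\mu^-/\sigma$, which has integral zero. Put

$$p_t=p_0+\sum_{l\le t}\delta_l\bar e_l,\qquad p=p_{T+1}.$$

Divide the cells into $J\asymp K^3$ equal groups, with $J$ a power of two. For group $k$, let $w_{k,l}=\sum_j\pm\psi_j$, where $j$ runs over the group and the signs form row $l$ of a Hadamard matrix. Set

$$\mathcal W=\Big\{\sum_kc_kw_{k,l_k}:\ \sum_kc_k^2\le K^2,\ l_k\text{ arbitrary}\Big\},\qquad N(z)=\frac1n\Big(\sum_i\Psi(x_i)^2z_i^2\Big)^{1/2}.$$

Suppose no cell contains two patterns. By orthogonality, the average over $l$ of $\langle w_{k,l},z\rangle^2$ is the contribution of group $k$ to $N(z)^2$. Choosing the best row in each group and then the best $c_k$ gives

$$\max_{w\in\mathcal W}\langle w,z\rangle\ge KN(z)\qquad\text{for all }z\in\mathbb R^n.\tag{9}$$

The student is $\mathcal F=\mathcal F_1\cup\dots\cup\mathcal F_{T+1}$, where

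$$\mathcal F_t=\Big\{p_t+\chi\lambda\delta_t\overline{e_t^-}+\delta_tw+\omega K\delta_t^2(\mu^+-\mu^-):\ \chi\in\{0,1\},\ w\in\mathcal W,\ \omega\in\{-1,0,1\}\Big\}.$$

It is compact and contains $p$. Its members integrate to one and satisfy $\|f-p_0\|_{(s)}\lesssim K\delta_1m^{s/d}=1/K$, so their values lie in $[0,b]$. Discretizing the $c_k$ shows that the capacity is $O(J\log n)$. Note that $\mathcal F_t$ depends only on the signs of levels at most $t$.

*Step 2: A change of measure.* Let $\mathbb P$ be the joint law of the signs, the sample drawn from $p$, and the random numbers of the procedure. Define a measure $\mathbb Q$ by replacing the likelihood $\prod_ip(x_i)$ with $\prod_ig_{T+1}(x_i)$ and discarding samples that have two patterns in one cell.

Under uniform signs, $g_t(x)$ is a martingale in $t$, and different cells are independent. The sample marginal of $\mathbb Q$ is therefore $p_0^{\otimes n}$ restricted to the retained samples. Its total mass is $1-O(n^2/m)=1-o(1)$.

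Given the sample, the sign sequences of different cells remain independent under $\mathbb Q$. In an empty cell they are uniform. In the cell of $x_i$ their law is tilted by $g_{T+1}(x_i)/p_0(x_i)$.

Let $\mathcal G_t$ be generated by the sample, the random numbers, and the signs of levels at most $t$. The martingale property gives

$$E_{\mathbb Q}[e_r(x_i)\mid\mathcal G_{r-1}]=\frac{\delta_re_r(x_i)^2}{g_{r-1}(x_i)}=\delta_r\Psi(x_i)^2.\tag{10}$$

The right-hand side does not depend on the signs, which is the purpose of the square root in $e_r$. Hence (10) also holds given $\mathcal G_{t-1}$, for every $t\le r$.

*Step 3: A restricted run.* Run the procedure with round $t$ minimizing only over $\mathcal F_1\cup\dots\cup\mathcal F_t$. Its targets $y^t$ are $\mathcal G_{t-1}$-measurable, and so are the vectors $z^t=y^t-p_{t-1}$.

There is an event $\mathcal E$ of retained samples, with $\mathbb Q(\mathcal E)=1-o(1)$, on which the following hold uniformly over $t\le T$, $t\le r\le T+1$ and $r'\ne r$:

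- **(i)** $|\langle e_r^\pm,z^t\rangle-\delta_r\langle\mu^\pm,z^t\rangle|\lesssim\sqrt K\,N(z^t)$.
- **(ii)** $|\int e_r^\pm|\lesssim1/n$.
- **(iii)** $\langle e_r^\pm,e_{r'}^\pm\rangle=o(1)$.
- **(iv)** $\|e_r^-\|_n^2=\sigma\alpha^2+o(1)$, $\|e_r^+\|_n^2=\sigma\beta^2+o(1)$, and $\sup_{w\in\mathcal W}\|w\|_n=o(1)$.

For (i)–(iii), use Hoeffding's inequality with failure probability $n^{-3}$ and a union bound. For (i), condition on $\mathcal G_{t-1}$ and use (10) and $|e_r|\lesssim|\Psi|$. For (ii), the cell integrals are independent given the sample, of size $O(1/m)$, and centered in all but at most $n$ cells. Their sum is thus $O(n/m+\sqrt{K/m})$. For (iii), take $r'<r$, condition on $\mathcal G_{r-1}$, and use (10).

The first two claims of (iv) follow from $e_r^2=(p_0+o(1))\Psi^2$ and Chebyshev's inequality. The last holds because, by Chernoff's bound, every group contains $O(n/J)$ patterns, so that $\|w\|_n^2\lesssim K^2/J$.

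By (ii), $p/g_{T+1}=1+O(\delta_1/n)$ at every pattern. Consequently,

$$d\mathbb P/d\mathbb Q=1+o(1)\quad\text{on }\mathcal E.\tag{11}$$

*Step 4: Deeper levels never win.* Work on $\mathcal E$ and fix $t\le T$. Write $z=z^t$ and

$$\zeta=\frac{\langle\mu^-,z\rangle}\sigma,\qquad\eta=\frac{|\langle\mu^+-\mu^-,z\rangle|}\sigma,\qquad\zeta_0=\frac{(\lambda+2)\alpha^2}2,\qquad S=\max_{w\in\mathcal W}\langle w,z\rangle.$$

A round on the targets $y^t$ maximizes

$$\Gamma(f)=2\langle f-p_{t-1},z\rangle-\|f-p_{t-1}\|_n^2.$$

Let $f\in\mathcal F_r$ with $r\ge t$. Cauchy–Schwarz gives $|\zeta|\lesssim\sqrt nN(z)$. By (ii), the bars therefore change the linear term by at most $O(\delta_tN(z))$. Using (i) and $\sum_{l\ge t}\delta_l\lesssim\delta_t$, we obtain

$$\begin{aligned}\langle f-p_{t-1},z\rangle={}&2\sigma\zeta\sum_{l=t}^r\delta_l^2+\chi\lambda\sigma\zeta\delta_r^2+\delta_r\langle w,z\rangle+\omega K\delta_r^2\langle\mu^+-\mu^-,z\rangle\\&+O\big(\delta_t\sqrt KN(z)+\delta_t^2\eta\big).\end{aligned}$$

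By (ii)–(iv) and $K\delta_1\to0$,

$$\|f-p_{t-1}\|_n^2=\sigma(\alpha^2+\beta^2)\sum_{l=t}^r\delta_l^2+\chi(\lambda^2+2\lambda)\sigma\alpha^2\delta_r^2+o(\delta_t^2).$$

Maximizing over $\chi,w,\omega$, the quantity $\Gamma_r=\max_{\mathcal F_r}\Gamma$ satisfies

$$\Gamma_r=\sigma(4\zeta-\alpha^2-\beta^2)\sum_{l=t}^r\delta_l^2+2\sigma\delta_r^2\big[\lambda(\zeta-\zeta_0)_++K\eta\big]+2\delta_rS+R_r,\tag{12}$$

where $|R_r|\lesssim\delta_t\sqrt KN(z)+\delta_t^2\eta+o(\delta_t^2)$.

For $r>t$, the choice of $\theta$ gives $\sum_{l=t+1}^r\delta_l^2=(\delta_t^2-\delta_r^2)\lambda/4$. Also $2(\zeta-\zeta_0)_+-\zeta=|\zeta-\zeta_0|-\zeta_0$. Hence (12) yields

$$\Gamma_t-\Gamma_r=\sigma(\delta_t^2-\delta_r^2)\Big[\lambda\Big(|\zeta-\zeta_0|+\frac{\alpha^2+\beta^2}4-\zeta_0\Big)+2K\eta\Big]+2(\delta_t-\delta_r)S+R_t-R_r.$$

Now $\zeta_0=\beta^2/8+\alpha^2\le3\beta^2/16$, and $\delta_t-\delta_r\gtrsim\delta_t$. By (9), the terms preceding $R_t-R_r$ add up to at least

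$$c\big(\delta_t^2+K\delta_t^2\eta+K\delta_tN(z)\big)$$

for a constant $c>0$. This exceeds $|R_t|+|R_r|$ for large $n$. Thus $\Gamma_t>\Gamma_r$ for all $r>t$. By induction on $t$, the actual run coincides with the restricted run on $\mathcal E$.

*Step 5: The risk.* The output $\tilde f$ of the restricted run is $\mathcal G_T$-measurable. Let $O$ be the union of the empty cells. Reversing all their signs at level $T+1$ preserves $\mathbb Q$, $\tilde f$ and $p_T$, and changes the sign of $e_{T+1}$ on $O$. So, with conditional probability at least $1/2$,

$$\int_O(\tilde f-p_T-\delta_{T+1}e_{T+1})^2\ge\delta_{T+1}^2\int_Oe_{T+1}^2\gtrsim\delta_{T+1}^2.$$

On $\mathcal E$ we have $p=p_T+\delta_{T+1}(e_{T+1}+O(1/n))$, and $p\ge\alpha/2$ on the cubes. By (11), the risk averaged over the signs is

$$\gtrsim\delta_1^2\theta^T\ge\delta_1^2e^{-16T/\kappa_0}.$$

Some choice of signs does at least as badly. Since $\delta_1^2/r_n\to\infty$, part (a) follows.

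*Step 6: Part (b).* Use a single level, with $\delta_1=\sqrt\tau$. Then $p=p_0+\delta_1e_1$ is a pdf, because $\int\psi=0$. Let

$$\mathcal F=\{p\}\cup\{p_0+\delta_1w+\delta_1^2\Psi^2:\ w\in\mathcal W\}.$$

This student has tolerance $\tau$, since $\int\Psi^2\le1$.

Let the restricted run exclude $p$ in every round. All its vectors $z^t=y^t-p_0$ are $\mathcal G_0$-measurable, so (i) with $r=1$ holds for all of them, along with (iv), on an event of measure $1-o(1)$. There, with $\Gamma$ measured from $p_0$,

$$\Gamma(p)\le2\delta_1^2\langle\Psi^2,z^t\rangle+C\delta_1\sqrt KN(z^t)-c\delta_1^2.$$

By (9), some other member has $\Gamma\ge2\delta_1^2\langle\Psi^2,z^t\rangle+2\delta_1KN(z^t)-o(\delta_1^2)$. Hence $p$ is never returned. The argument of Step 5, applied to level 1, gives risk $\gtrsim\delta_1^2=\tau$. $\square$

**Corollary 1.** *Fix $d>4s$ and $0<a<1<b$ with $b/a\ge5$. Consider pdfs with values in $[a,b]$ whose Hölder norm on $I_d$ is at most a sufficiently large constant. Let $T^*$ be the least number of exact rounds with which some procedure guarantees risk at most $(\log n)^6/n$, for every such $p$ and every normalized student that contains $p$ and has capacity at most $(\log n)^5$. Then, for large $n$,*

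$$\frac{1-4s/d}{21}\Big(\frac ba\Big)^2\log n\ \le\ T^*\ \le\ \Big\lceil2\Big(\frac ba\Big)^2\log n\Big\rceil.$$

*With $o(\log n)$ rounds, the worst-case risk is at least $n^{-4s/d-o(1)}$.*

**Proof.** The upper bound is Theorem 1 with $f^*=p$. For the other claims, choose $a<\alpha<\beta<b$ with $\kappa_0=0.8\kappa\ge20$. If the cubes are small enough, there is a smooth $p_0$ with these plateau values and with all its values in $(a,b)$. Theorem 2(a) then gives risk at least $r_ne^{-20T/\kappa}$. $\square$

Within $\mathcal P_s$ the plateau $\alpha$ can be arbitrarily small. For nonpaltry pdfs, therefore, even $O(\log n)$ rounds leave a worst-case risk of at least $n^{-4s/d-o(1)}$.

### 3.3. The Rate of the Original Algorithm

We first bound the risk of one round with leave-one-out targets.

**Lemma 1.** *Let $y_i=p(x_i)+\epsilon_i+\xi_i$, where*

$$\xi_i=\frac1{n-1}\sum_{j\ne i}\Big[\mathcal K(x_i,x_j)-\int\mathcal K(x_i,\cdot)\,p\Big],\qquad|\mathcal K|\le M,\qquad\sup_x\int|\mathcal K(x,\cdot)|\,p\lesssim1.$$

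*Let $\Omega$ be an event of probability $1-O(1/n)$ on which, for every $u$, at most $N$ of the values $\mathcal K(x_i,u)$ are nonzero. Then one round has risk*

$$\lesssim\mathcal A+\Delta+E[1_\Omega\|\epsilon\|_n^2]+(1+MN/n)D/n.$$

**Proof.** We use decoupling [15]. Fix $g$ with $|g|\le b$ and put $U_g=n(\langle g,\xi\rangle-\|g\|_n^2/32)$. For a set $I$ of indices, let

$$G_I=\frac4{n-1}\sum_{i\in I}g(x_i)\mathcal K(x_i,\cdot).$$

Then $U_g$ is the average, over all subsets $I$, of

$$U_{g,I}=\sum_{j\notin I}\Big[G_I(x_j)-\int G_Ip\Big]-\frac1{16}\sum_{i\in I}g(x_i)^2.$$

Condition on the patterns indexed by $I$, and suppose that they satisfy the overlap bound $N$, as they do on $\Omega$. Then $|G_I|\lesssim MN/n$. Cauchy–Schwarz gives $n\int G_I^2p\lesssim(MN/n)\sum_{i\in I}g(x_i)^2$. By (F1), $E[1_\Omega e^{U_{g,I}/\Lambda}]\le1$ for $\Lambda=C(1+MN/n)$. By convexity, the same holds for $U_g$.

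Fix $f^*\in\mathcal F$. Fact (F2) and $E|\xi_i|\lesssim1$ now give $E[1_\Omega\sup_f(U_{f-f^*})_+]\lesssim\Lambda D$. If $\hat f$ is returned and $g=\hat f-f^*$, then

$$\|\hat f-p\|_n^2\le\|f^*-p\|_n^2+2\langle g,\epsilon+\xi\rangle+\Delta\le\|f^*-p\|_n^2+\tfrac3{16}\|g\|_n^2+8\|\epsilon\|_n^2+\tfrac2nU_g+\Delta.$$

Use $\|g\|_n^2\le2\|\hat f-p\|_n^2+2\|f^*-p\|_n^2$, rearrange, and apply (3). The complement of $\Omega$ contributes $O(1/n)$. $\square$

**Theorem 3.** *Let $s\le\min\{2,d\}$ and $\vartheta=\min\{s/d,\ 3s/(2s+2d)\}$. For every $p\in\mathcal P_s$ and every student, one round on the targets (2) has risk*

$$\lesssim\mathcal A+\Delta+D/n+n^{-\vartheta}.$$

*Conversely, the risk is $\gtrsim n^{-\vartheta}$ for some $p\in\mathcal P_s$ and some normalized two-member student containing $p$.*

**Proof.** Put $\nu=k_n/n$. Let $R_i$ be the radius of the ball in (2), $U_i$ its probability, and $\bar p_i$ the average of $p$ over it. Then $y_i=W_i\bar p_i$ with $W_i=\nu/U_i$. Let $B(x)$ be the largest closed ball centered at $x$ with probability $\nu$, and let $C_i$ count the other patterns in $B(x_i)$.

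Given $x_i$, the variable $U_i$ is the $k_n$-th smallest of $n-1$ independent uniform variables, and $C_i$ counts those that are at most $\nu$. Let $\Omega$ be the event that $\nu/2\le U_i\le2\nu$ and $C_i\le2k_n$ for all $i$. By Chernoff's bound, it has probability $1-O(1/n)$.

Apply Lemma 1 with $\mathcal K(x,u)=p(x)1_{B(x)}(u)/\nu$. To bound the overlap we use Stone's argument [16]. Cover $\mathbb R^d$ with $O(1)$ cones with apex $u$ and angular diameter at most $\pi/3$. Among the patterns in one cone with $u\in B(x_i)$, the ball of the one farthest from $u$ contains all the others. Thus $N\lesssim k_n$ and $MN/n\lesssim1$. It remains to bound

$$\epsilon_i=W_i(\bar p_i-p(x_i))+p(x_i)\Big(W_i-\frac{C_i}{(n-1)\nu}\Big).\tag{13}$$

The second term is a Bahadur-type remainder [17]. Condition on $U=U_i\in[\nu/2,2\nu]$. If $U>\nu$, then $C_i\sim\mathrm{Bin}(k_n-1,\nu/U)$. Otherwise $C_i-k_n\sim\mathrm{Bin}(n-1-k_n,(\nu-U)/(1-U))$. In both cases $C_i-k_nW_i$ has variance $O(n|U-\nu|)$ and mean $O(1+n(U-\nu)^2/\nu)$. The Beta law of $U$ gives $E(U-\nu)^4\lesssim\nu^2/n^2$. So the second term of (13) has mean square $O(k_n^{-3/2})$ on $\Omega$. This is $O(n^{-\vartheta})$, because $s\le d$ implies $\vartheta\le3/4$.

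For the first term, put $t_*=\nu^{s/(s+d)}$. As $s\le2$, the average of $p$ over a ball of radius $R$ differs from its central value by $O(R^s)$. Let $C$ be a large constant.

If $p(x_i)\ge Ct_*$, a ball of radius of order $(\nu/p(x_i))^{1/d}$ has probability above $2\nu$, which bounds $R_i$ on $\Omega$. If $p(x_i)<Ct_*$, then $\bar p_i\lesssim\min\{t_*+R_i^s,\nu R_i^{-d}\}\lesssim t_*$. In both cases,

$$|\bar p_i-p(x_i)|\lesssim\big(\nu/\max\{p(x_i),t_*\}\big)^{s/d}.$$

Integrating the square against $p$ over $I_d$ gives $O(\max\{t_*^3,\nu^{2s/d}\})=O(n^{-\vartheta})$. This proves the upper bound.

For the converse, let $t=1$ if $d>2s$, and $t=t_*$ otherwise. By mixing two fixed smooth pdfs, choose $p_0\in\mathcal P_s$ of norm at most $L/2$ that equals $t$ on a fixed cube. Let $r=(\nu/t)^{1/d}$. Split the concentric cube of half the side into cells of side of order $\eta r$, where $\eta$ is a small constant. Put

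$$\delta=c(\eta r)^s\le t/2,\qquad p=p_0+\delta\Psi,\qquad\mathcal F=\{p_0,p\}.$$

For small $c$, (4) gives $p\in\mathcal P_s$.

With probability $1-o(1)$, all $|W_i-1|$ are $O(\sqrt{\log n/k_n})$, and $R_i\asymp r$ for the patterns in the smaller cube. Only the cells cut by the boundary of a ball contribute to its average of $\Psi$. They fill a fraction $O(\eta)$ of the ball. Since $t\sqrt{\log n/k_n}=o(\delta)$, these patterns satisfy $|y_i-t|\le C\eta\delta$, with $C$ independent of $\eta$. Therefore

$$\|y-p\|_n^2-\|y-p_0\|_n^2\ge\delta^2\big(\|\Psi\|_n^2-2C\eta\langle|\Psi|,1\rangle\big).$$

As $nt\to\infty$, both averages are of order $t$ with probability $1-o(1)$. For small $\eta$ the round returns $p_0$, whose loss is of order $t\delta^2\asymp n^{-\vartheta}$. $\square$

The noise $\xi_i$ in the targets has variance of order $1/k_n\asymp n^{-1/2}$, and $\vartheta>1/2$ exactly when $d<2s$. In these dimensions a small, well-specified network is polynomially more accurate than its targets. This gives a rationale for the low-dimensional gains reported in [2].

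### 3.4. The Price of Accurate Targets

The self-teaching targets are far from $p$. The next result shows that this cannot be avoided.

**Theorem 4.** *Let $d>2s$. There is $v_0>0$ such that the following hold for $n^{-2s/(2s+d)}\le v\le v_0$.*

*(a) Consider a procedure with $T\le n$ rounds. Suppose that, for every $p\in\mathcal P_s$ and every student, $\max_t\|y^t-p\|_n^2\le v$ with probability at least $1/2$. Then its risk is $\gtrsim(nv)^{-2s/d}$ for some $p\in\mathcal P_s$ and some normalized two-member student containing $p$.*

*(b) There are targets such that, for every $p\in\mathcal P_s$ and every student, $E\|y-p\|_n^2\lesssim v$ and one round has risk $\lesssim\mathcal A+\Delta+D\log n/n+(nv)^{-2s/d}$.*

**Proof.** For (b), take leave-one-out Parzen targets with bandwidth $(nv)^{-1/d}$. Use a bounded, compactly supported kernel whose moments of orders $1,\dots,\ell$ vanish. The squared bias is $O((nv)^{-2s/d})=O(v)$ and the variance is $O(v)$. Lemma 1 applies with $M\lesssim nv$ and, by Chernoff's bound on a grid, $N\lesssim1/v+\log n$.

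For (a), fix $p_0\in\mathcal P_s$ of norm at most $L/2$ that equals $1$ on a cube. Split the cube into $m$ cells, with $C_1nv\le m\le2^dC_1nv$ for a large constant $C_1$. With uniform signs, put

$$e=\sum_j\varepsilon_j\psi_j,\qquad\delta=cm^{-s/d},\qquad p=p_0+\delta e,\qquad\mathcal F=\{p_0,p\}.$$

For small $c$ we have $p\in\mathcal P_s$, $\delta^2\le v$ and $n\delta^2/m\le1/C_1$.

Given the sample, the signs are independent, with means

$$\hat\varepsilon_j=\tanh\sum_i\operatorname{artanh}(\delta\psi_j(x_i)).$$

Given the signs, each summand has mean and second moment $O(\delta^2/m)$. Hence $E\hat\varepsilon_j^2\lesssim n\delta^2/m$. Let $\hat e=\sum_j\hat\varepsilon_j\psi_j$. Separating the contribution of $x_i$ to $\hat e(x_i)$ likewise gives $E\|\hat e\|_n^2\lesssim\delta^2(1+n/m)$.

Consider the restricted run that always returns $p_0$. Its vectors $z^t=y^t-p_0$ depend only on the sample and the random numbers. With probability $1-o(1)$, every cell holds $O(1/v+\log n)$ patterns. By the inequalities of Markov and Hoeffding, with probability at least $0.9-o(1)$, every $t$ with $\|z^t\|_n\le2\sqrt v$ satisfies

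$$\langle e,z^t\rangle\le\|\hat e\|_n\|z^t\|_n+|\langle e-\hat e,z^t\rangle|\lesssim\delta\sqrt{v_0+1/C_1}+\frac{\log n}{\sqrt n}.\tag{14}$$

The last term is $o(\delta)$ because $d>2s$.

A round can return $p$ only if $2\langle e,z^t\rangle\ge\delta\|e\|_n^2$, and $\|e\|_n^2$ tends in probability to a positive constant. For small $v_0$ and large $C_1$, (14) rules this out. Accurate targets satisfy $\|y^t-p_0\|_n\le\sqrt v+\delta\le2\sqrt v$. By induction on $t$, the actual and restricted runs therefore coincide with probability at least $0.4-o(1)$.

Finally, for large $C_1$, at least half of the cells have $|\hat\varepsilon_j|\le1/2$ with probability at least $0.9$. On each such cell, the output of the restricted run has loss $\gtrsim\delta^2/m$ for at least one value of $\varepsilon_j$. That value has conditional probability at least $1/4$, independently across cells. The total loss is thus $\gtrsim\delta^2$ with probability at least $0.9-o(1)$. Intersecting the two events and averaging over the signs proves (a). $\square$

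## 4. Conclusions

With its original targets, the SC-NN-4pdf suffers from the curse of dimensionality, and so does every variant whose targets estimate the pdf accurately. Its training routine can nevertheless remove the curse. In high dimension this requires normalization, targets that stay away from the pdf, and order $(b/a)^2\log n$ rounds to reach the full rate. Self-teaching meets these requirements with the optimal number of rounds, up to a constant factor. The second Kolmogorov axiom thereby acquires a precise statistical role: a small tolerance $\tau$ in the integral costs a risk of order $\tau$, and this cost cannot be avoided.

The results have limits. The lower bounds are worst-case statements over students, and they concern the unweighted criterion (1) used as a black box on the training patterns. They do not apply to the criteria of [5,6], or to targets designed for a known architecture. The ratio $b/a$ may itself grow with the dimension. We do not bound the optimization error of backpropagation. The optimal number of rounds for $d\le4s$, and the best dimension-free rate for pdfs that vanish, remain open.

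## Abbreviations

| | |
|---|---|
| pdf | Probability density function |
| ReLU | Rectified linear unit |
| SC-NN-4pdf | Soft-constrained neural network for density estimation |
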